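\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}

\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{theorem}{\textbf{Theorem}}[section]

\newcommand{\tr}{\mathrm{T}}
\newcommand{\tz}{\tilde{\zeta}}

\title{\LARGE \bf
A Short Proof of a Stability Bound for Control Under
Denial-of-Service Attacks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Chakraborty, Gao, Vamvoudakis and Jiang gave a bound on the average
duration of denial-of-service (DoS) attacks under which the unforced error
system of a discrete-time linear quadratic output regulator is globally
asymptotically stable. We give a short proof of their theorem, with the same
threshold and the same decay estimate. Our Lyapunov function is a weighted
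maximum over the current state and the held sample. It obeys a one-step
inequality at every instant, so no analysis of attack intervals is needed.
The proof applies whether the held sample is taken at the onset of an attack
or at the last instant before it.
\end{abstract}

\section{INTRODUCTION}

A denial-of-service (DoS) attack deprives a networked controller of fresh
data, and one wants to know for what fraction of the time this can be
tolerated. De Persis and Tesi \cite{depersis} addressed this question in
continuous time by balancing the decay of a Lyapunov function between attacks
against its growth during attacks. Resilience analysis was later combined
with reinforcement learning and output regulation in
\cite{gao2022,gao2025}, again in continuous time. In discrete time,
Cetinkaya, Ishii and Hayakawa \cite{cetinkaya} obtained stability conditions
by counting failed transmissions. Their input is set to zero after a failure,
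so no outdated sample acts on the plant during an outage.

Chakraborty, Gao, Vamvoudakis and Jiang \cite{source} studied a discrete-time
optimal regulator that holds its last sample during an attack. Their main
result, \cite[Theorem III.1]{source}, is an explicit duration threshold for
the stability of the associated error system. The only proof we know of is
the original one. It uses a quadratic function of the current state alone.
During an attack, the next state also depends on the held sample, so that
proof estimates each interval from its left endpoint and joins the estimates
by an induction over the attacks.

We prove the same theorem by placing the held sample inside the Lyapunov
function with weight $1/2$. The function then contracts at every normal
instant and grows by a bounded factor at every attacked instant, and it
remains only to multiply the factors. Weighted maxima over past states are a
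known device for delay difference equations \cite{gielen}, and an unweighted
maximum occurs in the attack estimate of \cite{source}. The final balance of
rates is that of \cite{depersis,source}. Our contribution is the observation
that the fixed weight $1/2$ costs nothing in either rate: the internal model
keeps the nominal contraction factor at or above $1/2$, and the constants of
\cite{source} absorb the weight during attacks.

Section~\ref{sec:prelim} recalls the regulator. Section~\ref{sec:res} states
and proves the theorem. Section~\ref{sec:disc} compares the two proofs and
describes the scope of the result, and Section~\ref{sec:conc} concludes.

\textbf{Facts and notations:} We write $\mathbb{Z}_{+}=\{0,1,2,\dots\}$, and
$\lvert\cdot\rvert$ for the Euclidean norm and the matrix norm it induces.
The extreme eigenvalues of a symmetric matrix $P$ are
$\lambda_{m}(P)\leq\lambda_{M}(P)$. If $P\succ0$ and $V(v)=v^{\tr}Pv$, then
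\begin{equation}
V\Big(\sum_{i=1}^{4}M_{i}v_{i}\Big)
\leq 4\sum_{i=1}^{4}\lvert M_{i}^{\tr}PM_{i}\rvert\,\lvert v_{i}\rvert^{2},
\label{eq:cs}
\end{equation}
since by convexity the left side is at most $4\sum_{i}V(M_{i}v_{i})$.

\section{Preliminaries and problem formulation}\label{sec:prelim}

The setting is that of \cite{source}. The plant, exosystem, tracking error
and internal model are
\begin{align*}
x_{k+1}&=Ax_{k}+Bu_{k}+Dw_{k}, & w_{k+1}&=Ew_{k},\\
e_{k}&=Cx_{k}+Fw_{k}, & z_{k+1}&=Ez_{k}+\mathcal{G}_{2}e_{k},
\end{align*}
with $x_{k}\in\mathbb{R}^{n}$, $w_{k},z_{k}\in\mathbb{R}^{q}$ and
$u_{k},e_{k}\in\mathbb{R}$.

\begin{assumption}\label{as:plant}
All eigenvalues of $E$ are simple and have modulus one, $(A,B)$ is
stabilizable, $(E,\mathcal{G}_{2})$ is controllable, and
$\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ is
invertible at each eigenvalue $\lambda$ of $E$. \hfill$\square$
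\end{assumption}

Let $\zeta_{k}=[x_{k}^{\tr}\ \ z_{k}^{\tr}]^{\tr}$, $\bar{C}=[C\ \ 0]$, and
\[
\bar{A}=\begin{bmatrix}A&0\\\mathcal{G}_{2}C&E\end{bmatrix},\quad
\bar{B}=\begin{bmatrix}B\\0\end{bmatrix},\quad
\tilde{D}=\begin{bmatrix}0\\\mathcal{G}_{2}\bar{C}\end{bmatrix}.
\]
Fix $Q=Q^{\tr}\succ0$. The optimal regulator for the state weight $Q$ and
the input weight $1$ is $u_{k}=-K\zeta_{k}$, where
$K=(1+\bar{B}^{\tr}P\bar{B})^{-1}\bar{B}^{\tr}P\bar{A}$ and $P\succ0$ solves
the algebraic Riccati equation. These matrices are called $K^{\star}$ and
$P^{\star}$ in \cite{source}. With $K=[K_{x}\ \ K_{z}]$ and
\begin{equation}
A_{c}=\bar{A}-\bar{B}K=
\begin{bmatrix}A-BK_{x}&-BK_{z}\\\mathcal{G}_{2}C&E\end{bmatrix},
\label{eq:Ac}
\end{equation}
the Riccati equation reads
\begin{equation}
P=Q+K^{\tr}K+A_{c}^{\tr}PA_{c}. \label{eq:ric}
\end{equation}
The error state is $\tz_{k}=\zeta_{k}-\Xi w_{k}$, where $\Xi w_{k}$ is the
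steady state given by the regulator equations \cite{huang}. Without attacks,
$\tz_{k+1}=A_{c}\tz_{k}$ and $e_{k}=\bar{C}\tz_{k}$.

\section{Resilience analysis under DoS attacks}\label{sec:res}

The attacks occupy intervals $[h_{m},h_{m}+\tau_{m})$ with
$h_{m},\tau_{m}\in\mathbb{Z}_{+}$. An instant is \emph{attacked} if it lies
in one of these intervals, and \emph{normal} otherwise. Let $N_{k}$ count the
attacked instants among $0,\dots,k-1$. Equivalently, $N_{k}$ is the Lebesgue
measure of the attacked part of $[0,k]$.

\begin{assumption}(\textit{DoS Duration})\label{as:dur}
For some $\kappa>0$ and $T>1$, we have $N_{k}\leq\kappa+k/T$ for all
$k\in\mathbb{Z}_{+}$. \hfill$\square$
\end{assumption}

This is the duration assumption of \cite{source}, required here only on
intervals starting at $0$. The frequency assumption made there is not needed.

Let $y_{k}$ be the most recently received value of $\tz$ at time $k$. The
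error system of \cite{source} is
\begin{equation}
\begin{aligned}
\tz_{k+1}&=A_{c}\tz_{k}+(\tilde{D}-\bar{B}K)(y_{k}-\tz_{k})\\
&=\bar{A}\tz_{k}-\tilde{D}\tz_{k}-\bar{B}Ky_{k}+\tilde{D}y_{k},
\end{aligned}\label{eq:err}
\end{equation}
with output $e_{k}=\bar{C}\tz_{k}$ and $y_{0}=\tz_{0}$. We use only that the
sample is current at normal instants and is always either kept or refreshed:
\begin{equation}
\begin{aligned}
y_{k}&=\tz_{k} &&\text{for normal }k,\\
y_{k+1}&\in\{y_{k},\tz_{k+1}\} &&\text{for all }k.
\end{aligned}\label{eq:hold}
\end{equation}
Finally, put
\[
a=\lvert\bar{A}^{\tr}P\bar{A}\rvert,\quad
b=\lvert K^{\tr}\bar{B}^{\tr}P\bar{B}K\rvert,\quad
d=\lvert\tilde{D}^{\tr}P\tilde{D}\rvert.
\]
In this notation, the constants of \cite{source} are
\begin{align*}
\alpha_{1}&=1+2a^{2}+2b^{2}, & \alpha_{2}&=2+4b^{2}+4d^{2},\\
\omega_{1}&=\frac{\lambda_{m}(Q)}{\lambda_{M}(P)}, &
\omega_{2}&=\frac{\alpha_{1}+4\alpha_{2}}{\lambda_{m}(P)}.
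\end{align*}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:plant} and~\ref{as:dur} hold with
\begin{equation}
T>T^{\star}\coloneqq1+\frac{\log(1+\omega_{2})}{-\log(1-\omega_{1})}.
\label{eq:T}
\end{equation}
Then the system \eqref{eq:err}--\eqref{eq:hold} is globally asymptotically
stable. More precisely, for all $k\in\mathbb{Z}_{+}$,
\begin{equation}
\lvert\tz_{k}\rvert^{2}\leq\frac{\lambda_{M}(P)}{\lambda_{m}(P)}\,
\mu^{\kappa}\Delta^{k}\,\lvert\tz_{0}\rvert^{2},\label{eq:bound}
\end{equation}
where $\mu=\frac{1+\omega_{2}}{1-\omega_{1}}$ and
$\Delta=(1-\omega_{1})\mu^{1/T}<1$. In particular, the output
$\bar{C}\tz_{k}$ tends to zero exponentially.
\end{theorem}

\begin{proof}
By \eqref{eq:ric}, $P\succeq\lambda_{m}(Q)I$. Inserting this on the right of
\eqref{eq:ric} gives $P\succeq\lambda_{m}(Q)(I+A_{c}^{\tr}A_{c})$. Since $E$
is a block of $A_{c}$, we have $\lvert A_{c}\rvert\geq\lvert E\rvert\geq1$,
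and hence
\begin{equation}
0<\omega_{1}\leq\tfrac12.\label{eq:half}
\end{equation}
Let $V(v)=v^{\tr}Pv$ and define
\[
W_{k}=\max\big\{V(\tz_{k}),\tfrac12V(y_{k})\big\}.
\]
For either value of $y_{k+1}$ allowed by \eqref{eq:hold},
\begin{equation}
W_{k+1}\leq\max\big\{V(\tz_{k+1}),\tfrac12V(y_{k})\big\}.\label{eq:next}
\end{equation}

If $k$ is normal, then $V(y_{k})=V(\tz_{k})=W_{k}$ and
$\tz_{k+1}=A_{c}\tz_{k}$. As $Q\succeq\omega_{1}P$, \eqref{eq:ric} gives
$V(\tz_{k+1})\leq(1-\omega_{1})W_{k}$. By \eqref{eq:half} and
\eqref{eq:next},
\begin{equation}
W_{k+1}\leq(1-\omega_{1})W_{k}.\label{eq:normal}
\end{equation}

If $k$ is attacked, apply \eqref{eq:cs} to the second line of \eqref{eq:err}:
\begin{equation}
\begin{aligned}
V(\tz_{k+1})
&\leq4(a+d)\lvert\tz_{k}\rvert^{2}+4(b+d)\lvert y_{k}\rvert^{2}\\
&\leq\frac{4a+8b+12d}{\lambda_{m}(P)}\,W_{k}\leq\omega_{2}W_{k}.
\end{aligned}\label{eq:growth}
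\end{equation}
The second inequality uses $V(\tz_{k})\leq W_{k}$ and $V(y_{k})\leq2W_{k}$.
The third holds because $4a\leq2+2a^{2}$, $8b\leq1+16b^{2}$ and
$12d\leq3+12d^{2}$, while
$\alpha_{1}+4\alpha_{2}=9+2a^{2}+18b^{2}+16d^{2}$. By \eqref{eq:next},
\begin{equation}
W_{k+1}\leq(1+\omega_{2})W_{k}=(1-\omega_{1})\mu W_{k}.\label{eq:attack}
\end{equation}

Multiplying the factors in \eqref{eq:normal} and \eqref{eq:attack} over the
first $k$ instants, and using $\mu>1$ and Assumption~\ref{as:dur}, we get
\[
W_{k}\leq(1-\omega_{1})^{k}\mu^{N_{k}}W_{0}\leq\mu^{\kappa}\Delta^{k}W_{0}.
\]
This gives \eqref{eq:bound}, since $V(\tz_{k})\leq W_{k}$ and
$W_{0}=V(\tz_{0})$. Taking logarithms shows that $\Delta<1$ is equivalent to
\eqref{eq:T}.
\end{proof}

\begin{remark}\label{rem:better}
Let $\gamma=(4a+8b+12d)/\lambda_{m}(P)$. Then $1<\gamma\leq\omega_{2}$, the
lower bound coming from
$a\geq\lambda_{m}(P)\lvert\bar{A}\rvert^{2}\geq\lambda_{m}(P)$. By
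\eqref{eq:next} and \eqref{eq:growth}, $W_{k+1}\leq\gamma W_{k}$ at attacked
instants. The theorem therefore remains true with $\gamma$ in place of
$1+\omega_{2}$, which strictly lowers $T^{\star}$. \hfill$\square$
\end{remark}

\section{Discussion}\label{sec:disc}

\textbf{Comparison with the original proof.} The proof in \cite{source}
expands the increment of $V$ and completes five squares. It then bounds the
sampling error by the current state and the state at the onset of the attack,
and solves the resulting recursion on each attack interval. A separate lemma,
proved by induction over alternating attacked and normal intervals, assembles
these bounds. Here the expansion and the sampling-error bound are replaced by
one use of \eqref{eq:cs}. The recursion and the lemma are not needed, because
\eqref{eq:normal} and \eqref{eq:attack} do not refer to the time at which an
interval began.

\textbf{Which sample is held.} The model in \cite{source} holds the last
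sample received. For an attack that starts at $h_{m}$ after a normal instant,
this is $\tz_{h_{m}-1}$, whereas the estimates in \cite{source} use
$\tz_{h_{m}}$. Both conventions satisfy \eqref{eq:hold}, so
Theorem~\ref{th:main} covers both.

Under the first convention, the Riccati equation alone does not imply the
theorem, so some structural fact such as \eqref{eq:half} must be used. To see
this, drop the internal model and take the scalar data $\bar{A}=2$,
$\bar{B}=\beta$, $\tilde{D}=0$, $Q=1$. Then $P=1+4P/(1+\beta^{2}P)$. As
$\beta\to\infty$, we have $P\to1$ and $\beta K\to2$. Hence $\omega_{1}\to1$,
$\omega_{2}$ stays bounded, and $T^{\star}\to1$. Attacking every odd instant
is admissible with $T=2$ and gives $\tz_{2j+2}=(4-3\beta K)\tz_{2j}$. The
multiplier tends to $-2$, so for large $\beta$ this system is unstable
although $T>T^{\star}$.

\textbf{From the error system to the plant.} Like
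\cite[Theorem III.1]{source}, Theorem~\ref{th:main} is a statement about the
unforced system \eqref{eq:err}. Suppose that the plant receives
$u_{k}=-K\zeta_{s}$ and the internal model receives $e_{s}$, where $s$ is the
time of the held sample. Since
\[
\zeta_{s}-\zeta_{k}=\tz_{s}-\tz_{k}+\Xi(w_{s}-w_{k}),
\]
the error state then obeys \eqref{eq:err} with the additional term
$-\bar{B}K\Xi(w_{s}-w_{k})$. This term is absent in \cite{source}, where
$\zeta_{s}-\zeta_{k}$ is identified with $\tz_{s}-\tz_{k}$. It vanishes when
the steady-state input $-K\Xi w_{k}$ is constant, for instance when $E=1$ as
in the pendulum example of \cite{source}. In that case
Theorem~\ref{th:main} yields tracking and disturbance rejection for the plant
itself. We make no such claim when the steady-state input varies.

\section{Conclusion and Future Works}\label{sec:conc}

The DoS duration theorem of \cite{source} for the error system \eqref{eq:err}
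follows, with its original constants, from two one-step inequalities for a
single Lyapunov function. The same argument gives the smaller threshold of
Remark~\ref{rem:better}. Both thresholds are only sufficient, and it would be
useful to know how closely a weighted maximum of quadratic forms can approach
the exact one.

\end{document}
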